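\documentclass[11pt]{article}

\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{tgtermes}
\usepackage[authoryear,round]{natbib}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\per}{per}

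\title{Combinatorial Semi-Bandit Problems with\\ a Hidden Number of Plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies adversarial semi-bandits in which the number of plays changes arbitrarily and is never revealed. In each round the learner ranks $d$ base-arms, the first $m_t\le m$ of them are played, and a base-arm that is not played looks the same as one with zero reward. This models a user who reads a list down to an unknown depth and leaves only clicks. Known results place the minimax regret against the best fixed ranking between $\sqrt{mdT}$, the rate for a fixed and known size, and $m\sqrt{dT}$. We close this gap up to logarithmic factors for $T\ge md$, by a polynomial-time policy with regret $\widetilde O\big(\sqrt{d\sum_t m_t}+md\big)$. No analysis based only on the marginal click probabilities can give this rate: with the same marginals and independent clicks, the regret is $\Omega(m\sqrt{dT})$ for large $T$. The main tool is a rounding scheme for doubly stochastic matrices, built from loop-erased random walks, under which a logarithmically thinned sample of the ranking says little about the position of a typical base-arm.
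\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit problem, the learner plays several base-arms at once and sees the outcome of each. The most studied case is the size-invariant one, where every action consists of exactly $m$ out of $d$ base-arms. For $m\le d/2$, its minimax regret over $T$ rounds has order $\sqrt{mdT}$ \citep{audibert2014,lattimore2018,zimmert2019}. \citet{chen2025note} proved that Follow-the-Perturbed-Leader (FTPL) with Pareto perturbations attains this rate, and they accelerated its loss estimation by a conditional form of resampling.

Their policy computes more than the problem asks for. The perturbed scores rank all the base-arms, the analysis goes through the probability of each rank, and for shape $2$ the learning rate has order $1/\sqrt T$ whatever $m$ is. This raises the question of whether the size needs to be fixed, or even known. The question matters in recommendation and advertising, the usual motivations for the problem. There the system chooses an order, and the user decides how far to read. An item without a click may have been rejected or may never have been seen.

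We therefore let an adversary choose both the rewards and the size $m_t\le m$ in each round, keep $m_t$ hidden, and compare the learner with the best fixed ranking. Sorting by cumulative reward is then no longer enough. Suppose that the rounds alternate between size $1$ with rewards $(1/2,0,0)$ and size $2$ with rewards $(0,1,0)$. Base-arm $2$ has the largest total, but ranking it first incurs linear regret. One can instead treat each of the $md$ arm--position pairs as a separate base-arm. This gives $O(m\sqrt{dT})$ regret \citep{audibert2014,chen2022pbm}, which to our knowledge is the best bound available for this problem.

To save the factor $\sqrt m$, a click at one position must teach the learner about other positions. A click on another base-arm at position $k$ makes this possible, because it shows that positions $1,\dots,k$ were all played. The difficulty is that positions in a ranking are dependent. Whether such a witness appears is correlated with the position of the base-arm being estimated, and ignoring this correlation biases the estimate. Conditioning on the possible witnesses removes the bias, but it may also remove all the randomness. For example, in a uniformly random cyclic shift, one base-arm determines the whole ranking.

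\paragraph{Contributions of This Paper}
We prove a regret bound of $\widetilde O(\sqrt{d\sum_t m_t}+md)$ (Theorem~\ref{thm:main}). The minimax regret is thus $\widetilde\Theta(\sqrt{mdT})$ for $T\ge md$: an adversarial and unobserved size costs at most logarithmic factors. The proof rests on a way to sample a ranking with any prescribed positive marginals so that conditioning on many witnesses is harmless (Lemma~\ref{lem:key}). We then obtain the same rate, with more logarithmic factors, in polynomial time (Theorem~\ref{thm:poly}). Finally, we show that the improvement must use the dependence among clicks within a round (Theorem~\ref{thm:lower}). Our absolute constants and the degree of the running time are large, and we do not claim that the policies are practical.

\subsection{Related Work}

\subsubsection{Semi-Bandits and Learning to Rank}

FTPL has best-of-both-worlds guarantees for $m$-sets \citep{chen2026mset} and for matroids \citep{chen2026matroid}; see also \citet{zhan2025}. The size is fixed and known in these works. \citet{lesage2018} allow a random number of plays in a stochastic model where the learner knows what is played.

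\citet{kale2010} study ordered slates with an arbitrary loss for each arm--position pair. \citet{chen2022pbm} prove upper and lower bounds of order $m\sqrt{dT}$ in an adversarial ranking model where the pairs are not tied by a common cutoff. If the $(g_t,m_t)$ of our model are i.i.d.\ and the size is independent of the rewards, the click probabilities are those of a position-based model with unknown position bias \citep{komiyama2017}. For a class of stochastic models containing that one, \citet{lattimore2018} prove an upper bound of $\widetilde O(\sqrt{m^3dT})$ and a lower bound of $\Omega(\sqrt{mdT})$. Our theorems concern users who examine a prefix of the list. They do not cover the variant in which positions are examined independently. Hidden prefixes also appear in \citet{agarwal2024}, where the user selects a single item from the prefix.

\subsubsection{Sources of the Techniques}

We take the setting and the question from \citet{chen2025note}, but we do not use their FTPL analysis. Our outer policy combines entropy regularization on doubly stochastic matrices \citep{helmbold2009} with a log-barrier \citep{bubeck2018,wei2018}. The estimator uses importance weighting with side observations \citep{mannor2011}, after a leave-one-out conditioning similar to that of priority sampling \citep{duffield2007}. Loop erasure and cycle decompositions of Markov chains are classical \citep{wilson1996,kalpazidou2006}, and \citet{goel2013} find perfect matchings by an alternating random walk. Conditioning on a random sample is familiar from correlation rounding \citep{raghavendra2012}. We also use the bound of \citet{barron1988} on the value of side information to a gambler. The polynomial-time policy relies on \citet{jerrum2004} and \citet{gurvits2008}.

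\section{Problem Setup}

Let $d\ge2$ and $m\in[d]$. A \emph{ranking} is a bijection $\pi:[d]\to[d]$, where $\pi(i)$ is the position of base-arm $i$. We identify $\pi$ with its permutation matrix and with the set of pairs $\{(i,\pi(i))\}_{i\in[d]}$.

In round $t\in[T]$, the environment picks a reward vector $g_t\in[-1,1]^d$ and a size $m_t\in[m]$, which may depend on the earlier rounds. Negative rewards cover the formulation with losses. Put
\begin{equation*}
G_{t,ij}=g_{t,i}\,\ind[j\le m_t].
\end{equation*}
Simultaneously, the learner picks a ranking $\pi_t$. It gains $\ip{G_t}{\pi_t}$ and observes only $c_{t,i}=G_{t,i\pi_t(i)}$ for $i\in[d]$. The pseudo-regret is
\begin{equation*}
\R(T)=\max_{\pi^*}\E\Big[\sum_{t=1}^T\ip{G_t}{\pi^*-\pi_t}\Big].
\end{equation*}
The learner knows $d$, $T$ and the bound $m$, and it may always take $m=d$. The size-invariant problem is the case $m_t\equiv m$. Table~\ref{tab:notation} lists further notation. Logarithms are natural, and inequalities between matrices are entrywise.

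\begin{table}[t]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$M_T=\E[\sum_{t=1}^T m_t]$ & Expected total number of plays\\
$L=\log(edT)$, $\epsilon=1/L$ & Logarithmic factor and thinning rate\\
$\cE=[d]\times[m]$ & Arm--position pairs that can be played\\
\midrule
$\B$ & Doubly stochastic $d\times d$ matrices\\
$\B_T$ & Matrices in $\B$ with all entries at least $1/(dT)$\\
$x(F)=\sum_{(i,j)\in F}x_{ij}$ & Mass of a set $F$ of pairs\\
$H(\cdot)$ & Shannon entropy\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Follow-the-Regularized-Leader}

Algorithm~\ref{alg:ftrl} maintains a matrix $x_t$ of target marginals. It uses the regularizers
\begin{equation*}
\psi(x)=\sum_{(i,j)\in\cE}\frac{d\,x_{ij}\log x_{ij}-\log x_{ij}}{j},\qquad
\varphi(x)=-\sum_{(i,j)\in\cE}\log x_{ij},
\end{equation*}
and it measures an estimate $\hat G$, supported on $\cE$, by
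\begin{equation}\label{eq:V}
V(x,\hat G)=\sum_{(i,j)\in\cE}j\,\min\{x_{ij}/d,\;x_{ij}^2\}\,\hat G_{ij}^2 .
\end{equation}
The first entry of the minimum will pay for observations shared among positions, and the second for the few that cannot be shared.

\begin{algorithm}[t]
\caption{Follow-the-Regularized-Leader on rankings}
\label{alg:ftrl}
\KwIn{A round procedure and a parameter $b>0$}
\For{$t=1,\dots,T$}{
Set $\beta_t\coloneqq\big(m^2db^2+\sum_{s<t}V_s\big)^{1/2}/(L\sqrt d)$\;
Take $x_t\in\argmax_{x\in\B_T}\big\{\sum_{s<t}\ip{\hat G_s}{x}-\beta_t\psi(x)-2b\,\varphi(x)\big\}$\;
Run the round procedure on $x_t$, playing $\pi_t$ and obtaining $\hat G_t$\;
Set $V_t\coloneqq V(x_t,\hat G_t)$\;
}
\end{algorithm}

\subsection{Sampling and Estimation}

A \emph{round procedure} receives $x\in\B_T$, draws a ranking $\pi$, observes the feedback, and returns an estimate $\hat G$ supported on $\cE$. It is \emph{$(b,v,\delta)$-admissible} if the following hold for every $x\in\B_T$, every reward matrix $G_{ij}=g_i\ind[j\le\bar m]$ with $g\in[-1,1]^d$ and $\bar m\in[m]$, and every $(i,j)\in\cE$:
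\begin{itemize}
\item[(A1)] $|\E[\pi_{ij}]-x_{ij}|\le\delta$ and $|\E[\hat G_{ij}]-G_{ij}|\le\delta$;
\item[(A2)] $x_{ij}|\hat G_{ij}|\le b$ almost surely;
\item[(A3)] $\E[V(x,\hat G)]\le v\,\bar m$.
\end{itemize}
If $\E[\pi]=x$, the usual estimator $\hat G_{ij}=c_i\pi_{ij}/x_{ij}$ is $(1,m,0)$-admissible. Our task is to reduce $v$ from $m$ to a power of $L$.

\section{Regret Bounds}

\subsection{Main Results}

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:ftrl} with the round procedure of Section~\ref{sec:estimator} and $b=8$ satisfies
\begin{equation*}
\R(T)=O\Big(L^2\sqrt{d\,M_T}+mdL\Big).
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:poly}
There is a randomized policy that runs in time polynomial in $d$ and $T$ and satisfies
\begin{equation*}
\R(T)=O\Big(L^{7/2}\sqrt{d\,M_T}+mdL^3\Big).
\end{equation*}
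\end{theorem}

Since $M_T\le mT$, both bounds are $\widetilde O(\sqrt{mdT})$ for $T\ge md$. This is optimal up to logarithmic factors for all $d\ge8$ and $m\in[d]$. Indeed, \citet[Theorem~2]{lattimore2018} prove a lower bound of $\Omega(\sqrt{m'd'T})$ for playing $m'$ out of $d'$ Bernoulli base-arms, when $d'/m'$ is an integer at least $8$ and $T\ge d'$. It applies with $m_t\equiv m'=\min\{m,\lfloor d/8\rfloor\}$ and $d'=m'\lfloor d/m'\rfloor$, if the other base-arms are given zero reward.

The next theorem shows that the form of the mean reward matrix does not by itself explain the improvement.

\begin{theorem}\label{thm:lower}
Let $d\ge2m$ and $T\ge m^2d$. There is a family of matrices $\bar G$, each equal to $\E[G_t]$ for some i.i.d.\ law of $(g_t,m_t)\in\{0,1\}^d\times[m]$, with the following property. If the observations $c_{t,i}$ are instead independent Bernoulli variables with means $\bar G_{i\pi_t(i)}$, then every policy has regret at least $m\sqrt{dT}/46$ for some member of the family.
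\end{theorem}

\subsection{Regret Decomposition}

The next lemma, proved in Section~\ref{sec:decomposition}, reduces Theorems~\ref{thm:main} and~\ref{thm:poly} to a problem about a single round.

\begin{lemma}\label{lem:decomposition}
With a $(b,v,\delta)$-admissible round procedure, Algorithm~\ref{alg:ftrl} satisfies
\begin{equation*}
\R(T)\le 6L\sqrt{v\,d\,M_T}+4bmdL+2m+3\delta mdT .
\end{equation*}
The same holds if $V_t$ is any number in $[V(x_t,\hat G_t),\,m^2db^2]$ whose conditional expectation, given the earlier rounds and $G_t$, is at most $vm_t$.
\end{lemma}

\section{Unpredictability of Positions}\label{sec:sampler}

This section gives a sampler with marginals $x\in\B_T$ under which the position of a base-arm remains spread out after many other pairs are revealed.

\subsection{General Tools for Analysis}

Given a ranking $\sigma$, consider the following random walk on positions. At position $u$, the occupant $i=\sigma^{-1}(u)$ draws a position $j$ with probability $x_{ij}$. The walk moves to $j$, and this step is labeled by the pair $(i,j)$. An \emph{excursion} $\omega$ starts at position $1$ and ends at the first return there. We write $|\omega|$ for its number of steps and $P_\sigma$ for its law.

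The transition matrix is positive and doubly stochastic, so its stationary law is uniform. An excursion therefore leaves each position once in expectation, which gives
\begin{equation}\label{eq:visits}
\E_{\omega\sim P_\sigma}[\text{number of steps labeled }(i,j)]=x_{ij},\qquad \E_{\omega\sim P_\sigma}[|\omega|]=d .
\end{equation}

\emph{Loop erasure} reads the steps of $\omega$ in order and pushes them on a stack, which holds a self-avoiding path from position $1$. When a step arrives at a position on this path, it closes a simple cycle formed by the top steps of the stack. These steps are erased together. A step from a position to itself is a cycle of length one. The last step empties the stack, so every step belongs to exactly one erased cycle. We regard a cycle as the list of its labels in the order of traversal. \emph{Applying} a cycle to $\sigma$ means moving $i$ to $j$ for each of its labels $(i,j)$, and the result is again a ranking.

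\begin{algorithm}[t]
\caption{Cycle Resampling}
\label{alg:cycle}
\KwIn{$x\in\B_T$}
Draw a ranking $\sigma_0$ with $\E[\sigma_0]=x$ from a Birkhoff--von Neumann decomposition\;
\For{$a=1,\dots,d$}{
Draw a pair $(\omega,s)$ with $s\in[|\omega|]$, each having probability $P_{\sigma_{a-1}}(\omega)/d$\label{line:draw}\;
Let $C_a$ be the cycle erased at step $s$ of $\omega$, or the empty list if there is none\;
Obtain $\sigma_a$ by applying $C_a$ to $\sigma_{a-1}$\;
}
\Return{$\pi\coloneqq\sigma_d$}\;
\end{algorithm}

The sampler is Algorithm~\ref{alg:cycle}. The probabilities in Line~\ref{line:draw} sum to one by \eqref{eq:visits}. A base-arm is \emph{refreshed} if it occurs in at least one of $C_1,\dots,C_d$.

For a set $F\subseteq\cE$, define
\begin{equation*}
X_i=\sum_{j:(i,j)\in F}x_{ij},\qquad \kappa_i(j)=\frac{x_{ij}\ind[(i,j)\in F]}{X_i},
\end{equation*}
with $\kappa_i=0$ if $X_i=0$. Let $U$ be the set of pairs in $\pi\cap F$ whose base-arm is refreshed. Let $Q$ contain each pair of $U$ independently with probability $\epsilon$. For a set $z$ of pairs, $z_{-i}$ denotes $z$ without the pairs of base-arm $i$. Put
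\begin{equation}\label{eq:context}
R_i=\begin{cases}Q_{-i}&\text{if }(i,\pi(i))\in U,\\ \bot&\text{otherwise,}\end{cases}
\qquad p_i(j\mid R)=\sP[\pi(i)=j\mid R_i=R],
\end{equation}
where $p_i(\cdot\mid R)=0$ if $R$ has probability zero. The sampler itself does not depend on $F$.

\subsection{Important Lemmas}

\begin{lemma}\label{lem:marginal}
Algorithm~\ref{alg:cycle} satisfies $\E[\pi]=x$. Moreover, $\sP[i\text{ is refreshed and }\pi(i)=j]=\theta x_{ij}$, where $\theta=1-(1-1/d)^d\ge5/8$.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $K=e^{24}$. For every $x\in\B_T$ and every $F\subseteq\cE$ with $x(F)\ge1$,
\begin{equation}\label{eq:key}
\E\Bigg[\sum_{(i,j)\in U}\log\Big(1+\frac{p_i(j\mid R_i)}{\kappa_i(j)}\Big)\Bigg]\le 6\,x(F).
\end{equation}
Consequently, the expected number of $(i,j)\in U$ with $p_i(j\mid R_i)\le K\kappa_i(j)$ is at least $\frac38x(F)$.
\end{lemma}

Both lemmas are proved in Section~\ref{sec:analysis}. It is essential that the bound \eqref{eq:key} is proportional to $x(F)$ and not to $d$. The lemma stays useful when $F$ is a small part of every row, so we can apply it again to the pairs that it failed to cover.

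\section{Conditional Importance Weighting}\label{sec:estimator}

We describe the estimator in a form that serves both upper bounds. Fix $x\in\B_T$ and a random ranking $\pi$. A \emph{context} for base-arm $i$ is a discrete random variable $R_i$ generated together with $\pi$, before the feedback. Each value $R$ specifies a set $W(R)$ of \emph{witness pairs}, and $W(R_i)\subseteq\pi$ almost surely. The special value $\bot$ has no witnesses. We write $p_i(\cdot\mid R)$ for the conditional law of $\pi(i)$ given $R_i=R$. For a reward matrix $G$, let
\begin{equation*}
k(R)=\max\big(\{0\}\cup\{j:(i',j)\in W(R),\ G_{i'j}\ne0\}\big).
\end{equation*}
The learner can read $k(R_i)$ from the feedback, and all positions up to $k(R_i)$ were played. We call $i$ \emph{exposed} if $R_i\ne\bot$, $c_i\ne0$ and $\pi(i)>k(R_i)$.

A \emph{$(\gamma,\alpha_1,\alpha_2)$-scheme} for $S\subseteq\cE$ consists of contexts and weights $0\le\nu_i(j\mid R)\le p_i(j\mid R)$, with $\nu_i(\cdot\mid\bot)=0$, such that
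\begin{itemize}
\item[(S1)] $\bar\nu_{ij}\coloneqq\E[\nu_i(j\mid R_i)]\ge\gamma x_{ij}$ for all $(i,j)\in S$;
\item[(S2)] $\E[\max_j\nu_i(j\mid R_i)/x_{ij}]\le\alpha_1$ for all $i$;
\item[(S3)] for every reward matrix, the expected number of exposed base-arms is at most $\alpha_2$.
\end{itemize}
Let $\Gamma_i=[k(R_i)]$ if $\pi(i)\le k(R_i)$, and $\Gamma_i=\{\pi(i)\}$ otherwise. For $(i,j)\in S$ we use
\begin{equation}\label{eq:estimator}
\hat G_{ij}=\frac{\nu_i(j\mid R_i)}{\bar\nu_{ij}}\cdot\frac{c_i\,\ind[j\in\Gamma_i]}{p_i(\Gamma_i\mid R_i)} .
\end{equation}

\begin{lemma}\label{lem:estimator}
Let $G_{ij}=g_i\ind[j\le\bar m]$. Then $\E[\hat G_{ij}]=G_{ij}$ and $x_{ij}|\hat G_{ij}|\le1/\gamma$ for $(i,j)\in S$. The pairs of $S$ contribute at most $\bar m(\alpha_1+\alpha_2)/\gamma^2$ to $\E[V(x,\hat G)]$.
\end{lemma}

\begin{proof}
Condition on $R_i=R$, which fixes $k=k(R)\le\bar m$. Partition the positions into the cell $[k]$ and the singletons beyond $k$. Row $i$ of $G$ is constant on each cell, and $\Gamma_i$ is the cell containing $\pi(i)$. Hence the second factor of \eqref{eq:estimator} has conditional mean $G_{ij}$ whenever $\nu_i(j\mid R)>0$. The first factor has mean one, so $\hat G_{ij}$ is unbiased. For $j\in\Gamma_i$ we have $\nu_i(j\mid R)\le p_i(\Gamma_i\mid R)$, and (S1) gives $x_{ij}|\hat G_{ij}|\le1/\gamma$.

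If $\hat G_{ij}\ne0$ then $j\le\bar m$, so the factor $j$ in \eqref{eq:V} is at most $\bar m$. When $p_i([k]\mid R)>0$, (S1) gives
\begin{equation*}
\E\Bigg[\ind[\pi(i)\le k]\sum_{j:(i,j)\in S}x_{ij}\hat G_{ij}^2\,\Bigg|\,R_i=R\Bigg]
\le\frac1{\gamma^2}\sum_{j\le k}\frac{\nu_i(j\mid R)}{x_{ij}}\cdot\frac{\nu_i(j\mid R)}{p_i([k]\mid R)}
\le\frac1{\gamma^2}\max_j\frac{\nu_i(j\mid R)}{x_{ij}} .
\end{equation*}
Use the weight $x_{ij}/d$ in \eqref{eq:V}, apply (S2), and sum over the $d$ base-arms. The events $\pi(i)\le k(R_i)$ thus contribute at most $\bar m\alpha_1/\gamma^2$. If $\pi(i)>k(R_i)$, then row $i$ has at most one nonzero estimate, and it has none unless $i$ is exposed. With the weight $x_{ij}^2$ and (S3), these events contribute at most $\bar m\alpha_2/\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\pi$ by Algorithm~\ref{alg:cycle}. For $F\subseteq\cE$ with $x(F)\ge1$, take the contexts \eqref{eq:context}. For $R\neq\bot$ set $W(R)=R$ and $\nu_i(j\mid R)=\min\{p_i(j\mid R),K\kappa_i(j)\}$. Lemma~\ref{lem:key} gives
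\begin{equation}\label{eq:nubar}
\sum_{(i,j)\in F}\bar\nu_{ij}\ge\tfrac38x(F).
\end{equation}
Let $S=\{(i,j)\in F:\bar\nu_{ij}\ge x_{ij}/8\}$. Since $\bar\nu_{ij}\le x_{ij}$, the left side of \eqref{eq:nubar} is at most $x(S)+x(F)/8$. Therefore $x(S)\ge x(F)/4$.

This is a $(1/8,K,L)$-scheme for $S$. Condition (S1) holds by definition. Condition (S2) follows from $\sP[R_i\ne\bot]=\theta X_i$ and $\nu_i(j\mid R)/x_{ij}\le K/X_i$. For (S3), fix $\pi$ and $U$, and list the pairs of $U$ with nonzero reward by decreasing position. The $r$-th is exposed only if none of the first $r-1$ lies in $Q$. The expected number of exposed base-arms is thus at most $\sum_{r\ge1}(1-\epsilon)^{r-1}=L$.

Now start from $F=\cE$, whose mass is $m$. While $x(F)\ge1$, estimate the pairs of $S$ by \eqref{eq:estimator} and replace $F$ by $F\setminus S$. All these layers use the same $\pi$, and the sets $F$ and $S$ depend only on $x$. There are at most $1+\log m/\log(4/3)\le4L$ layers. On the remaining set $F$ use $c_i\pi_{ij}/x_{ij}$, which is unbiased and contributes at most $\bar m\,x(F)\le\bar m$ to $\E[V]$.

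By Lemmas~\ref{lem:marginal} and~\ref{lem:estimator}, this procedure is $(8,\,256L(K+L)+1,\,0)$-admissible. Lemma~\ref{lem:decomposition} completes the proof.
\end{proof}

\paragraph{Computational Complexity}
We do not know how to compute the probabilities in \eqref{eq:context} efficiently. For Theorem~\ref{thm:poly}, we use Lemma~\ref{lem:key} only to show that a certain linear program is feasible. We then round its solution one base-arm at a time, with explicit conditional probabilities. The result is the following lemma, which is proved in Section~\ref{sec:efficient}.

\begin{lemma}\label{lem:efficient}
Let $x\in\B_T$, $x(F)\ge1$ and $K'=e^{64}K$. In polynomial time, with any prescribed inverse polynomial failure probability, one can construct a polynomial-time sampler of a ranking $\pi$, contexts $R_i$, and the exact vectors $p_i(\cdot\mid R_i)$ for $R_i\ne\bot$, with the following properties. For the weights $\nu_i(j\mid R)=\min\{p_i(j\mid R),K'\kappa_i(j)\}$, $R\ne\bot$,
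\begin{equation*}
\E[\pi]\le3x,\qquad \sP[R_i\ne\bot]\le2\epsilon X_i,\qquad \sum_{(i,j)\in F}\bar\nu_{ij}\ge\frac{\epsilon\,x(F)}{32},
\end{equation*}
and \textup{(S3)} holds with $\alpha_2=2L$.
\end{lemma}

\begin{remark}
The played positions need not form a prefix. Suppose that they form a hidden member of a known intersection-closed family of subsets of $[m]$ with VC dimension $w\ge1$, such as the intervals of a list or the rectangles of a grid. Replace $[k(R)]$ by the smallest member containing the positions of the witnesses with nonzero reward. The positions of the exposed pairs in $Q$ are shattered, so there are at most $w$ of them. Whether $i$ is exposed does not depend on whether its own pair is kept in $Q$, so \textup{(S3)} holds with $\alpha_2=w/\epsilon$. The proof of Theorem~\ref{thm:main}, with $m$ in place of $\bar m$, gives $\R(T)=O(L^2\sqrt{wmdT}+mdL)$.
\end{remark}

\section{Proof for Regret Decomposition}\label{sec:decomposition}

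\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
On $\B_T$, each column satisfies $\sum_ix_{ij}\log x_{ij}\in[-\log d,0]$ and $-\sum_i\log x_{ij}\in[0,dL]$. Also $\sum_{j\le m}1/j\le L$. After adding constants, we may therefore assume that $0\le\psi\le2dL^2$ and $0\le\varphi\le mdL$ on $\B_T$.

Let $\Psi_t=\beta_t\psi+2b\varphi$, with Bregman divergence $D_t$. Put $Y_t=\sum_{s\le t}\hat G_s$ and $\Phi_t(Y)=\max_{x\in\B_T}\{\ip Yx-\Psi_t(x)\}$. The first-order optimality condition for $x_t$ gives
\begin{equation*}
\Phi_t(Y_t)-\Phi_t(Y_{t-1})\le\ip{\hat G_t}{x_t}+\sup_{y}\big\{\ip{\hat G_t}{y-x_t}-D_t(y,x_t)\big\}.
\end{equation*}
We bound the supremum separately for each pair $(i,j)\in\cE$, writing $\xi=x_{t,ij}$. The objective is concave in $y_{ij}$. Its derivative at $2\xi$ is at most $|\hat G_{t,ij}|-b/\xi\le0$ by (A2), so we may restrict to $y_{ij}\in(0,2\xi]$. There the second derivative of $\Psi_t$ is at least $\frac{\beta_t}{4j}\max\{d/\xi,1/\xi^2\}$. Hence the supremum is at most $2V_t/\beta_t$.

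We have $\Phi_{t+1}\le\Phi_t$ and $\Phi_1(0)\le0$. Summing over $t$ shows that, for every $u\in\B_T$,
\begin{equation*}
\sum_{t=1}^T\ip{\hat G_t}{u-x_t}\le\Psi_T(u)+\sum_{t=1}^T\frac{2V_t}{\beta_t}.
\end{equation*}
Let $\Sigma=\sum_{t\le T}V_t$. The penalty term satisfies $\Psi_T(u)\le2L\sqrt{d\Sigma}+4bmdL$. Since $V_t\le m^2db^2$, we have $\beta_t\ge(\sum_{s\le t}V_s)^{1/2}/(L\sqrt d)$, so the stability term is at most $4L\sqrt{d\Sigma}$. By (A3), $\E[\sqrt\Sigma]\le\sqrt{vM_T}$.

Take $u_{ij}=(1-1/T)\pi^*_{ij}+1/(dT)$. Replacing $\pi^*$ by $u$ changes the total reward by at most $2m$. By (A1), replacing $\pi_t$ by $x_t$ and then $G_t$ by $\hat G_t$ changes the expected regret of a round by at most $\delta md+2\delta m$.
\end{proof}

\section{Analysis on the Samplers}\label{sec:analysis}

\subsection{Proof of Lemma~\ref{lem:marginal}}

Each erased cycle is closed by exactly one step. Thus, for any function $f$ of lists that vanishes on the empty list,
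\begin{equation}\label{eq:palm}
\E[f(C_a)\mid\sigma_0,C_1,\dots,C_{a-1}]=\frac1d\,\E_{\omega\sim P_{\sigma_{a-1}}}\Bigg[\sum_{C\text{ erased from }\omega}f(C)\Bigg].
\end{equation}
By \eqref{eq:visits}, $C_a$ contains $(i,j)$ with conditional probability $x_{ij}/d$, whatever the past. A simple cycle contains at most one pair of base-arm $i$. So in each iteration $i$ keeps its position with probability $1-1/d$, and otherwise it receives a fresh position drawn from row $i$ of $x$. Both claims follow, since $1-1/e>5/8$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

The steps of an excursion are fresh draws. A gambler who wants to predict a position from the witnesses needs two kinds of advice: how the steps are grouped into cycles, and the set $Q$. We show that each is worth only $O(1)$ per step in $F$, by two applications of Lemma~\ref{lem:gambler}.

\paragraph{Step 1: The grouping into cycles}
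The \emph{$F$-list} of a cycle is the sublist of its labels that lie in $F$. Fix a ranking $\sigma$, and let $C$ be the cycle drawn from $\sigma$ in Algorithm~\ref{alg:cycle}. Let $r_\sigma(j\mid h,i)$ be the probability that the next pair in the $F$-list of $C$ is $(i,j)$, given that this list starts with $h$ and continues with a pair of base-arm $i$. Set it to $\kappa_i(j)$ if the condition has probability zero. Define
\begin{equation*}
f_\sigma(C)=\sum_{(i,j)\in C\cap F}\log\frac{r_\sigma(j\mid h,i)}{\kappa_i(j)},
\end{equation*}
where in each term $h$ is the part of the $F$-list before $(i,j)$. We claim that
\begin{equation}\label{eq:step1}
\E[f_\sigma(C)]\le x(F)\log(16)/d .
\end{equation}

Let $\omega\sim P_\sigma$, and let $(i_1,J_1),\dots,(i_n,J_n)$ be its labels in $F$, in order. By \eqref{eq:visits}, $\E[n]=x(F)$. Let $\cH_s$ record the first $s-1$ of these labels, whether $n\ge s$, and if so $i_s$. A step can be generated by first deciding whether its label lies in $F$. Hence $J_s$ has law $\kappa_{i_s}$ given $\cH_s$.

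Let $Z$ be the partition of $[n]$ according to the erased cycles. It is non-crossing. To see this, suppose that $s_1<s_2<s_3<s_4$, where $s_1,s_3$ lie in one cycle and $s_2,s_4$ in another. When $s_3$ is pushed, the stack holds $s_1,s_2,s_3$ in this order. Erasing $s_1$ then erases $s_2$, and erasing $s_2$ erases $s_3$, so neither cycle can be erased first. This is a contradiction.

The number of non-crossing partitions of $[n]$ is the Catalan number, which is at most $4^n$. Giving each of them weight $8^{-n}/2$ yields total weight at most one over all $n\ge0$. Since $x(F)\ge1$, Gibbs' inequality gives
\begin{equation*}
H(Z)\le\log2+\E[n]\log8\le x(F)\log16 .
\end{equation*}

For a fixed partition $z$, let $h_s^z$ list the labels $(i_{s'},J_{s'})$ such that $s'<s$ lies in the block of $s$. It is empty if $s$ is outside the ground set of $z$. The vector $q_s^z=r_\sigma(\cdot\mid h_s^z,i_s)$ is $\cH_s$-measurable. Lemma~\ref{lem:gambler} gives
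\begin{equation*}
\E\Bigg[\sum_{C\text{ erased from }\omega}f_\sigma(C)\Bigg]
=\E\Bigg[\sum_{s=1}^n\log\frac{q_s^Z(J_s)}{\kappa_{i_s}(J_s)}\Bigg]\le x(F)\log16,
\end{equation*}
and \eqref{eq:step1} follows from \eqref{eq:palm}.

\paragraph{Step 2: The witnesses}
Now let $(i_1,J_1),\dots,(i_n,J_n)$ denote the concatenation of the $F$-lists of $C_1,\dots,C_d$. Again $\E[n]=x(F)$. On the event $n\ge s$, let $C_a$ be the cycle that contains the $s$-th pair, and let $h$ be the earlier part of its $F$-list. Let $\cH_s$ record $a,\sigma_0,C_1,\dots,C_{a-1},h$ and $i_s$. On the event $n<s$, let it record $\sigma_0$ and all the cycles. This is a filtration, and $J_s$ has conditional law $q_s=r_{\sigma_{a-1}}(\cdot\mid h,i_s)$. Summing \eqref{eq:step1} over the $d$ iterations gives
\begin{equation}\label{eq:sum1}
\E\Bigg[\sum_{s=1}^n\log\frac{q_s(J_s)}{\kappa_{i_s}(J_s)}\Bigg]\le x(F)\log16 .
\end{equation}

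A pair $(i,j)\in F$ lies in $Q$ with probability at most $\epsilon x_{ij}$. The binary entropy of $p$ is at most $p\log(e/p)$, which increases on $[0,1]$. Since $x_{ij}\ge1/(dT)$, subadditivity of entropy gives
\begin{equation*}
H(Q)\le\sum_{(i,j)\in F}\epsilon x_{ij}\log\frac{e}{\epsilon x_{ij}}\le\epsilon\,x(F)(L+\log L)\le2x(F).
\end{equation*}
Apply Lemma~\ref{lem:gambler} with $Z=Q$ and $q_s^z=\frac12\big(\kappa_{i_s}+p_{i_s}(\cdot\mid z_{-i_s})\big)$, and add \eqref{eq:sum1}. All the variables here take finitely many values, and we obtain
\begin{equation*}
\E\Bigg[\sum_{s=1}^n\log\Big(1+\frac{p_{i_s}(J_s\mid Q_{-i_s})}{\kappa_{i_s}(J_s)}\Big)\Bigg]
\le(2+\log16+\log2)\,x(F)\le6\,x(F).
\end{equation*}
Every term is nonnegative. Every pair $(i,j)\in U$ occurs in the list and has $R_i=Q_{-i}$. This proves \eqref{eq:key}.

By \eqref{eq:key}, the expected number of $(i,j)\in U$ with $p_i(j\mid R_i)>K\kappa_i(j)$ is at most $6x(F)/24$. Lemma~\ref{lem:marginal} gives $\E[|U|]\ge\frac58x(F)$, and the last claim follows. \qed

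\subsection{Proof of Lemma~\ref{lem:efficient}}\label{sec:efficient}

Here and in the next subsection, ``polynomial'' refers to $d$ and $T$, and $\eta$ is a sufficiently small inverse polynomial. By \citet{jerrum2004}, the permanent of a nonnegative matrix can be approximated within a factor $1\pm\eta$ by a randomized algorithm, in time polynomial in the input length, $1/\eta$, and the logarithm of the inverse failure probability. The \emph{Gibbs law} of a positive matrix $A$ gives a ranking $\pi$ the probability $\prod_iA_{i\pi(i)}/\per A$. Its marginals and conditional marginals are ratios of permanents, so they can be approximated in this way.

\paragraph{Step 1: Choosing the base-arms}
Run Algorithm~\ref{alg:cycle}, let $I$ be the set of base-arms occurring in $Q$, and put $z(I)=\E[\pi\mid I]\in\B$. Then $\E[z(I)]=x$ and $\sP[i\in I]=\epsilon\theta X_i$. Define
\begin{equation*}
\chi(I,z)=\sum_{i\in I}\sum_{j}\min\{z_{ij},K\kappa_i(j)\}.
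\end{equation*}
Consider the contexts \eqref{eq:context}. Given $R_i\ne\bot$, the event $i\in I$ has probability $\epsilon$ and is independent of $(\pi,R_i)$. On this event $R_i$ determines $I$, so $z_{ij}(I)=\E[p_i(j\mid R_i)\mid I]$. Concavity of the minimum and \eqref{eq:nubar} give $\E[\chi(I,z(I))]\ge\frac38\epsilon\,x(F)$.

Draw independent copies $I^1,\dots,I^N$ of $I$. The variables above are bounded by $d$, and their nonzero means are at least $\epsilon/(3dT)$. By Hoeffding's inequality, a polynomial $N$ ensures the following with probability $1-\eta$. Each $i$ belongs to at most $2\epsilon X_iN$ of the sets, and the matrices $z^n=z(I^n)\in\B$ satisfy
\begin{equation}\label{eq:lp}
\frac1N\sum_{n=1}^Nz^n\le2x,\qquad \frac1N\sum_{n=1}^N\chi(I^n,z^n)\ge\frac{\epsilon\,x(F)}4 .
\end{equation}
We do not need to compute $z(I^n)$. The constraints \eqref{eq:lp} on $z^1,\dots,z^N\in\B$ form a linear program of polynomial size, and from now on $(z^n)$ is any solution of it.

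To implement Line~\ref{line:draw}, run an excursion for at most $\ell$ steps and draw $s$ uniformly from $[\ell]$. Accept if the excursion has ended and $s\le|\omega|$, and repeat otherwise. The accepted pair has the required law conditioned on $|\omega|\le\ell$. Each step returns to position $1$ with probability at least $1/(dT)$, so $\E_{P_\sigma}[|\omega|^2]\le2(dT)^2$. The excluded event therefore has probability at most $2dT^2/\ell$. For a large polynomial $\ell$, the total variation error over all $Nd$ draws is at most $\eta$, and each trial is accepted with probability at least $d/(2\ell)$.

\paragraph{Step 2: Fitting Gibbs laws}
For each $n$ we find a positive matrix $A^n$ whose Gibbs law has marginals $y^n$ within $\eta$ of $y=(z^n+x)/2$. The function $f(\lambda)=\log\sum_\pi e^{\ip\lambda\pi}-\ip\lambda y$ is nonnegative and $d$-smooth, and $f(0)\le d\log d$. Its gradient is the marginal matrix of the Gibbs law of $(e^{\lambda_{ij}})$, minus $y$.

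Start from $\lambda=0$ and estimate the gradient within Euclidean error $\eta/4$. Stop if the estimate has norm at most $3\eta/4$, and otherwise subtract $1/d$ times the estimate from $\lambda$. Each such step lowers $f$ by at least $\eta^2/(11d)$. The number of steps and the entries of $\lambda$ are therefore polynomially bounded, and polynomially many bits suffice for $A^n$. For $\eta\le1/(2dT)$ we have
\begin{equation}\label{eq:y}
z^n/2\le y^n\le z^n/2+x .
\end{equation}

\paragraph{Step 3: The ideal sampler}
Draw $n$ uniformly from $[N]$, and draw a uniformly random order $i_1,\dots,i_r$ of $I^n$. Sample $\pi$ from the Gibbs law of $A^n$ one base-arm at a time, beginning with $i_1,\dots,i_r$. The context of $i_s$ consists of everything drawn before its position $J_s$, and its witnesses are the pairs $(i_{s'},J_{s'})$ with $s'<s$. The other base-arms have context $\bot$. Step~1 gives $\sP[R_i\ne\bot]\le2\epsilon X_i$, and \eqref{eq:lp} and \eqref{eq:y} give $\E[\pi]\le2x$.

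Given $n$, the order is independent of $\pi$. List the base-arms of $I^n$ with nonzero reward by decreasing position. The $a$-th is exposed only if it is sampled before the first $a-1$, which has probability $1/a$. Hence (S3) holds with $\sum_{a\le m}1/a\le L$.

Fix $n$ and the order. Write $y=y^n$, and let $p_s$ be the conditional law of $J_s$. Lemma~\ref{lem:gibbs} and the chain rule give $\E[\sum_s\log(p_s(J_s)/y_{i_sJ_s})]\le r$. Moreover, $\log(1+u)\le\log u+1/u$ and $\E[y_{i_sJ_s}/p_s(J_s)]\le1$. Thus
\begin{equation*}
\E\Bigg[\sum_{s=1}^r\log\Big(1+\frac{p_s(J_s)}{y_{i_sJ_s}}\Big)\Bigg]\le2r,
\end{equation*}
and the expected number of $s$ with $p_s(J_s)>e^{64}y_{i_sJ_s}$ is at most $r/32$. For $i=i_s$ we have
\begin{equation*}
\min\{p_s(j),K'\kappa_i(j)\}\ge p_s(j)\,\frac{\min\{y_{ij},K\kappa_i(j)\}}{y_{ij}}\,\ind\big[p_s(j)\le e^{64}y_{ij}\big].
\end{equation*}
The fraction is at most one, and $\E[p_s(j)]=y_{ij}$. The left side, summed over $s$ and $j$, therefore has expectation at least $\chi(I^n,y)-r/32$. By \eqref{eq:y}, $\chi(I^n,y)\ge\chi(I^n,z^n)/2$. The average of $r$ over $n$ is at most $2\epsilon\,x(F)$, so \eqref{eq:lp} gives
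\begin{equation*}
\sum_{(i,j)\in F}\bar\nu_{ij}\ge\frac{\epsilon\,x(F)}8-\frac{\epsilon\,x(F)}{16}=\frac{\epsilon\,x(F)}{16}.
\end{equation*}

\paragraph{Step 4: The actual sampler}
For each base-arm, compute a probability vector on the free positions that is within $\ell_1$-distance $\eta$ of the ideal conditional law, with probability $1-\eta$. Draw the position from the computed vector, and include this vector in the context. It is then exactly $p_i(\cdot\mid R_i)$.

The two samplers can be coupled so that, except with probability $2d\eta$, they produce the same ranking and all their vectors are $\eta$-close. Each expectation bounded in Step~3 changes by $O(d^2\eta)$, and $\sP[R_i\ne\bot]$ does not change. The slack in the statement absorbs these errors when $\eta$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Given $x\in\B_T$ and $F$ with $x(F)\ge1$, construct the sampler of Lemma~\ref{lem:efficient}. Simulate it polynomially many times, to obtain empirical means $\hat\nu$ and $\hat y\in\B$ that are entrywise within $\eta$ of $\bar\nu$ and $\E[\pi]$ with probability $1-\eta$. Let $S=\{(i,j)\in F:\hat\nu_{ij}\ge\epsilon x_{ij}/100\}$. For small $\eta$ we have $\hat y\le4x$, $\bar\nu_{ij}\ge\epsilon x_{ij}/200$ on $S$, and $\bar\nu_{ij}\le\epsilon x_{ij}/64$ on $F\setminus S$. Also $\bar\nu_{ij}\le K'\kappa_i(j)\,\sP[R_i\ne\bot]\le2K'\epsilon x_{ij}$. Hence
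\begin{equation*}
\frac{\epsilon\,x(F)}{32}\le2K'\epsilon\,x(S)+\frac{\epsilon\,x(F)}{64},
\qquad\text{so that}\qquad x(S)\ge\frac{x(F)}{128K'} .
\end{equation*}
Starting from $F=\cE$ and removing $S$ repeatedly, we reach $x(F)<1$ after $\Lambda=O(L)$ layers. Denote their empirical mean rankings by $\hat y_1,\dots,\hat y_\Lambda$.

Let $\rho=1/(4\Lambda)$. Play from each of the $\Lambda$ samplers with probability $\rho$. With the remaining probability $3/4$, play from a Birkhoff--von Neumann decomposition of
\begin{equation*}
\frac43\Big(x-\rho\sum_{l=1}^\Lambda\hat y_l\Big)\in\B .
\end{equation*}
The mean ranking is then within $\eta$ of $x$.

Set the contexts of a layer to $\bot$ when its sampler is not used. Each layer is then a $(\rho\epsilon/200,\,2K'\rho\epsilon,\,2\rho L)$-scheme for its set $S$. Use \eqref{eq:estimator} on $S$, with $\rho\hat\nu_{ij}$ as the denominator of the first factor, and use $c_i\pi_{ij}/x_{ij}$ on the remaining pairs. These denominators have relative error $O(\eta dTL)$. By Lemma~\ref{lem:estimator}, the procedure is admissible with
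\begin{equation*}
b=O\Big(\frac1{\rho\epsilon}\Big)=O(L^2),\qquad
v=O\Big(\frac{\Lambda\rho L}{\rho^2\epsilon^2}\Big)=O(L^5),\qquad \delta=O(\eta dTL),
\end{equation*}
provided that the preprocessing succeeds.

The preprocessing fails with probability $O(L\eta)$. If it exceeds its bounds on time or layers, or yields no valid mixture, we play any ranking and return $\hat G=0$. Condition (A2) holds even after an undetected failure, by the definition of $S$. Thus $|\hat G_{ij}|\le bdT$ always, and failures affect (A1) and (A3) by at most $\eta$ times a fixed polynomial.

Finally, the objective in Algorithm~\ref{alg:ftrl} is strongly concave in the entries on $\cE$. The ellipsoid method therefore finds a rational $x\in\B_T$ within $\eta$ of $x_t$ on $\cE$ in polynomial time. We run the procedure on $x$, take $V_t=4V(x,\hat G_t)$, and enlarge $b$ and $v$ by constant factors. Rounding rewards toward zero to multiples of $\eta$ gives another valid instance and changes the regret by at most $2\eta mT$. For a small enough inverse polynomial $\eta$, Lemma~\ref{lem:decomposition} applies with $\delta\le1/T$ and gives the theorem. \qed

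\section{Technical Lemmas}

The first lemma is a sequential form of the bound of \citet{barron1988}.

\begin{lemma}\label{lem:gambler}
Let $(\cH_s)_{s\ge1}$ be a filtration and $n$ a nonnegative integer random variable with $\{n\ge s\}\in\cH_s$. On $\{n\ge s\}$, let $J_s\in[d]$ be $\cH_{s+1}$-measurable, with conditional law $q_s$ given $\cH_s$. Let $Z$ be any discrete random variable with finite entropy. For each value $z$, let $q_s^z$ be an $\cH_s$-measurable nonnegative vector with sum at most one. Then
\begin{equation*}
\E\Bigg[\sum_{s=1}^n\log\frac{q_s^Z(J_s)}{q_s(J_s)}\Bigg]\le H(Z).
\end{equation*}
\end{lemma}

\begin{proof}
For fixed $z$, the partial products of $\Pi^z=\prod_{s\le n}q_s^z(J_s)/q_s(J_s)$ form a nonnegative supermartingale. Fatou's lemma gives $\E[\Pi^z]\le1$. With $w(z)=\sP[Z=z]$, we have $\E[w(Z)\Pi^Z]\le\sum_zw(z)\E[\Pi^z]\le1$. Jensen's inequality gives $\E[\log\Pi^Z]\le-\E[\log w(Z)]$.
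\end{proof}

A polynomial is \emph{stable} if it is nonzero whenever all its variables have positive imaginary part. We use three known facts about a homogeneous stable polynomial $f$ of degree $r\ge1$ with nonnegative coefficients. Its derivative in a positive direction is stable, and $f^{1/r}$ is concave on the nonnegative orthant \citep{garding1959}. If $f$ has exactly $r$ variables, the coefficient of $u_1\cdots u_r$ is at least $\frac{r!}{r^r}\inf_{u>0}f(u)/(u_1\cdots u_r)$ \citep{gurvits2008}. The use of Jensen's inequality below follows \citet{anari2018}.

\begin{lemma}\label{lem:gibbs}
Let $\pi$ follow the Gibbs law of a positive matrix $A$. For every $I\subseteq[d]$,
\begin{equation*}
H\big((\pi(i))_{i\in I}\big)\ge\sum_{i\in I}H(\pi(i))-|I| .
\end{equation*}
\end{lemma}

\begin{proof}
Let $r=|I|\ge1$ and $y=\E[\pi]$. Write $A_i$ for the $i$-th row of $A$ and $e_j$ for the $j$-th unit vector. Differentiating $\prod_j\xi_j$ once in each direction $A_i$ with $i\notin I$ gives the stable polynomial
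\begin{equation*}
w(\xi)=\sum_{J\subseteq[d],\,|J|=r}\per(A_{I^c,J^c})\prod_{j\in J}\xi_j .
\end{equation*}
The polynomial $f(u)=w(\sum_{i\in I}u_iA_i)$ is also stable, and its coefficient of $\prod_{i\in I}u_i$ is $\per A$.

For $u>0$, the random vector $\xi=\sum_{i\in I}u_i(A_{i\pi(i)}/y_{i\pi(i)})\,e_{\pi(i)}$ has mean $\sum_{i\in I}u_iA_i$. Let $\mu$ be the law of $(\pi(i))_{i\in I}$. Since $\xi$ has exactly $r$ nonzero entries,
\begin{equation*}
w(\xi)=\per A\cdot\mu\big((\pi(i))_{i\in I}\big)\prod_{i\in I}\frac{u_i}{y_{i\pi(i)}} .
\end{equation*}
Concavity of $\log w$ gives $\log f(u)\ge\E[\log w(\xi)]$, that is,
\begin{equation*}
\log\frac{f(u)}{\prod_{i\in I}u_i}\ge\log\per A-H(\mu)+\sum_{i\in I}H(\pi(i)).
\end{equation*}
By Gurvits' inequality and $r!/r^r\ge e^{-r}$, the infimum of the left side is at most $\log\per A+r$.
\end{proof}

\section{Insufficiency of the Marginal Click Probabilities}

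We prove Theorem~\ref{thm:lower} by placing a hidden assignment in a matrix that decreases along positions. The final step is the change-of-measure argument of \citet{auer2002}.

Let $d'=d-m+1\ge\max\{2,d/2\}$ and $\Delta=\frac18\sqrt{d'/T}\le\frac1{8m}$. For an injection $\tau:[m]\to[d]$, define
\begin{equation*}
\bar G_{ij}=\frac12-\frac{j}{4m}+\Delta\,\ind[\tau(j)=i]\quad\text{for }j\le m,\qquad \bar G_{ij}=0\quad\text{for }j>m .
\end{equation*}
To realize this mean in our model, let $\sP[m_t=j]=\frac1{2m}$ for $j<m$ and $\sP[m_t=m]=\frac{m+1}{2m}$. Given $m_t=j$, let $g_{t,i}$ be Bernoulli with mean $(\bar G_{ij}-\bar G_{i,j+1})/\sP[m_t=j]$. The numerator lies in $[\frac1{8m},\frac3{8m}]$ for $j<m$ and in $[\frac14,\frac38]$ for $j=m$, so these means lie in $[0,1]$. Telescoping gives $\E[G_t]=\bar G$.

Now let the observations be independent, and let $N_{ij}$ count the rounds with $\pi_t(i)=j$. The regret is $\Delta\sum_{j\le m}(T-\E[N_{\tau(j)j}])$. Draw $\tau$ uniformly, fix $j$, and condition on the other values of $\tau$. Then $\tau(j)$ is uniform on $d'$ base-arms. Let $\E_0$ refer to the instance without the term $\Delta$ in column $j$.

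All means in the first $m$ columns lie in $[\frac14,\frac12]$. The Kullback--Leibler divergence from the law of the history under $\E_0$ to its law under $\tau(j)=i$ is therefore at most $\frac{16}3\Delta^2\E_0[N_{ij}]$. Pinsker's inequality, concavity of the square root, and $\sum_iN_{ij}=T$ show that the average of $\E[N_{\tau(j)j}]$ over $\tau(j)$ is at most
\begin{equation*}
\frac T{d'}+T\sqrt{\frac{8\Delta^2T}{3d'}}\le\frac T2+\frac T{\sqrt{24}}\le\frac{3T}4 .
\end{equation*}
Hence some $\tau$ has regret at least $m\Delta T/4=m\sqrt{d'T}/32\ge m\sqrt{dT}/46$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2024)]{agarwal2024}
A.~Agarwal, R.~Niazadeh, and P.~Patil. Misalignment, learning, and ranking: Harnessing users limited attention. arXiv preprint, 2024.

\bibitem[Anari et~al.(2018)]{anari2018}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In \emph{FOCS}, 2018.

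\bibitem[Audibert et~al.(2014)]{audibert2014}
J.-Y. Audibert, S.~Bubeck, and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39(1), 2014.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Barron and Cover(1988)]{barron1988}
A.~R. Barron and T.~M. Cover. A bound on the financial value of information. \emph{IEEE Transactions on Information Theory}, 34(5), 1988.

\bibitem[Bubeck et~al.(2018)]{bubeck2018}
S.~Bubeck, M.~B. Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, 2018.

\bibitem[Chen and Honda(2025)]{chen2025note}
B.~Chen and J.~Honda. Note on Follow-the-Perturbed-Leader in combinatorial semi-bandit problems. arXiv:2506.12490, 2025.

\bibitem[Chen and Honda(2026)]{chen2026matroid}
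B.~Chen and J.~Honda. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.

\bibitem[Chen et~al.(2026)]{chen2026mset}
B.~Chen, J.~Lee, C.~Kim, and J.~Honda. A further efficient algorithm with best-of-both-worlds guarantees for $m$-set semi-bandit problem. arXiv:2603.11764, 2026.

\bibitem[Chen et~al.(2022)]{chen2022pbm}
C.~Chen, C.~Zhao, and S.~Li. Simultaneously learning stochastic and adversarial bandits under the position-based model. In \emph{AAAI}, 2022.

\bibitem[Duffield et~al.(2007)]{duffield2007}
N.~Duffield, C.~Lund, and M.~Thorup. Priority sampling for estimation of arbitrary subset sums. \emph{Journal of the ACM}, 54(6), 2007.

\bibitem[G{\aa}rding(1959)]{garding1959}
L.~G{\aa}rding. An inequality for hyperbolic polynomials. \emph{Journal of Mathematics and Mechanics}, 8(6), 1959.

\bibitem[Goel et~al.(2013)]{goel2013}
A.~Goel, M.~Kapralov, and S.~Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. \emph{SIAM Journal on Computing}, 42(3), 2013.

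\bibitem[Gurvits(2008)]{gurvits2008}
L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. \emph{Electronic Journal of Combinatorics}, 15, 2008.

\bibitem[Helmbold and Warmuth(2009)]{helmbold2009}
D.~P. Helmbold and M.~K. Warmuth. Learning permutations with exponential weights. \emph{Journal of Machine Learning Research}, 10, 2009.

\bibitem[Jerrum et~al.(2004)]{jerrum2004}
M.~Jerrum, A.~Sinclair, and E.~Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[Kale et~al.(2010)]{kale2010}
S.~Kale, L.~Reyzin, and R.~E. Schapire. Non-stochastic bandit slate problems. In \emph{NeurIPS}, 2010.

\bibitem[Kalpazidou(2006)]{kalpazidou2006}
S.~L. Kalpazidou. \emph{Cycle Representations of Markov Processes}. Springer, second edition, 2006.

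\bibitem[Komiyama et~al.(2017)]{komiyama2017}
J.~Komiyama, J.~Honda, and A.~Takeda. Position-based multiple-play bandit problem with unknown position bias. In \emph{NeurIPS}, 2017.

\bibitem[Lattimore et~al.(2018)]{lattimore2018}
T.~Lattimore, B.~Kveton, S.~Li, and C.~Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. In \emph{NeurIPS}, 2018.

\bibitem[Lesage-Landry and Taylor(2018)]{lesage2018}
A.~Lesage-Landry and J.~A. Taylor. The multi-armed bandit with stochastic plays. \emph{IEEE Transactions on Automatic Control}, 63(7), 2018.

\bibitem[Mannor and Shamir(2011)]{mannor2011}
S.~Mannor and O.~Shamir. From bandits to experts: On the value of side-observations. In \emph{NeurIPS}, 2011.

\bibitem[Raghavendra and Tan(2012)]{raghavendra2012}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

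\bibitem[Wei and Luo(2018)]{wei2018}
C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem[Wilson(1996)]{wilson1996}
D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

\bibitem[Zhan et~al.(2025)]{zhan2025}
J.~Zhan, Y.~Xin, C.~Sun, and Z.~Zhang. Follow-the-Perturbed-Leader approaches best-of-both-worlds for the $m$-set semi-bandit problems. arXiv:2504.07307, 2025.

\bibitem[Zimmert et~al.(2019)]{zimmert2019}
J.~Zimmert, H.~Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. In \emph{ICML}, 2019.

\end{thebibliography}

\end{document}
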